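# On aggregation with respect to the law of a procedure, and a strong converse for learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal aggregate competes with the free energy $-\Gamma\log\int e^{-R/\Gamma}\,d\pi$ of a known prior $\pi$, where $R$ is the risk. We show that $\pi$ may be replaced by the sampling distribution of an arbitrary procedure, although that distribution is unknown. Suppose that the loss is bounded and exp-concave and that the log-likelihood ratios of the model are bounded by $L$. For every procedure $\hat f$ using $n$ observations, there is a procedure $\tilde f$ using $N>n$ observations such that, under every law of the model,
$$
\mathbb E e^{R(\tilde f)/\Gamma}\cdot\mathbb E e^{-R(\hat f)/\Gamma}\le 2,\qquad \Gamma\sim \frac{LN}{(N-n)^2}.
$$
Thus a level of risk that can be reached with exponentially small probability can be nearly reached, from slightly more data, with probability exponentially close to one. This gives a strong converse with no assumption on the size of the class. Whenever the minimax excess risk varies regularly and is of larger order than $1/n$, it is asymptotically the same, constant included, in expectation and at every confidence level. We prove that $\Gamma$ has the optimal order in $L$, $n$ and $N-n$. For Gaussian regression with fixed design, we give an explicit procedure and find the exact range of exponents for which such an inequality holds.

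## 1. Introduction and main results

This article concerns the way in which the best attainable risk depends on the confidence level. We begin with the setup.

Let $\mathcal Z$ be a standard Borel space, and let $Z,Z_1,Z_2,\dots$ be i.i.d. with an unknown law $P$, which belongs to a known family $\mathcal P$. Let $\mathcal C$ be a convex set of functions and let $Q:\mathcal Z\times\mathcal C\to\mathbb R$ be a measurable loss. The *risk* of $f\in\mathcal C$ is $R_P(f)=\mathbb E_PQ(Z,f)$. A *procedure* is a measurable function of the sample, and possibly of an independent uniform variable, with values in $\mathcal C$. We assume that for every $z$,
$$
0\le Q(z,\cdot)\le b\quad\text{and}\quad f\mapsto \exp(-Q(z,f)/b)\ \text{ is concave}. \tag{1.1}
$$
This holds with $b=8$ for the quadratic loss $(Y-f(X))^2$ when $|Y|,|f|\le1$. It also holds, after adding a constant, for the logarithmic loss on densities that are bounded from above and below.

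In aggregation one competes with the best of $M$ given functions, and the optimal price is of the order of $(\log M)/n$ [21]. More generally, for every known probability measure $\pi$ on $\mathcal C$ there is a procedure which satisfies, with probability at least $1-e^{-x}$,
$$
R_P(\tilde f)\le-\Gamma\log\int e^{-R_P(f)/\Gamma}\,d\pi(f)+\Gamma x,\qquad \Gamma=\frac{8b}{n}. \tag{1.2}
$$
See [10, Theorem 1 and Proposition 1], and [5, 14, 18, 23] for related bounds.

The risk of a particular procedure may look very different at different confidence levels. Audibert [2] found that the progressive mixture rule, which is optimal in expectation, has an excess risk of order $n^{-1/2}$ with constant probability. Lecué and Mendelson [13] proved such a lower bound for the aggregate with exponential weights. At low temperatures they also obtained one that holds with probability tending to one. Høgsgaard, Rebeschini and Wegel [11] have since shown that at high temperatures this aggregate is optimal in expectation. As stressed in [13], an excess risk can be negative, so rare favourable samples can compensate for typical ones, and neither kind of suboptimality implies the other.

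These results describe specific procedures. They leave open whether the *best attainable* risk can depend on rare favourable samples. We address this through the following question.

**Question 1.1.** Can one achieve (1.2) when $\pi$ is the law, under the unknown $P$, of the output of an arbitrary procedure?

The usual way to approach this prior is to run the procedure on independent samples [9]. To meet an event of probability $e^{-y}$ in that way takes about $ne^{y}$ observations. We show that little more than one sample is enough, under the following condition.

**Definition 1.2.** Let $L\ge1$. The family $\mathcal P$ is *$L$-bounded* if $P\le e^LP'$ for all $P,P'\in\mathcal P$.

Examples include any family of densities bounded from above and below. They also include regression with a binary response whose conditional probabilities stay away from $0$ and $1$, when the design density is known up to a constant factor. The condition involves a single observation, and it places no bound on the entropy of the model.

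**Theorem A.** *There is an absolute constant $c_0$ with the following property. Assume (1.1), let $\mathcal P$ be $L$-bounded, let $1\le n<N$, and set*
$$
\Gamma=c_0\,bL\,\frac{N}{(N-n)^2}.
$$
*For every procedure $\hat f$ using $n$ observations, there is a procedure $\tilde f$ using $N$ observations such that, for every $P\in\mathcal P$,*
$$
\mathbb E_P\exp\big(R_P(\tilde f)/\Gamma\big)\cdot\mathbb E_P\exp\big(-R_P(\hat f)/\Gamma\big)\le2. \tag{1.3}
$$

Put $r(P)=-\Gamma\log\mathbb E_P\exp(-R_P(\hat f)/\Gamma)$. By the inequalities of Markov and Jensen, (1.3) gives, for every $x>0$,
$$
\mathbb P\big[R_P(\tilde f)>r(P)+\Gamma x\big]\le2e^{-x}\quad\text{and}\quad \mathbb ER_P(\tilde f)\le r(P)+\Gamma\log2 . \tag{1.4}
$$
For $N=2n$ we have $\Gamma\sim bL/n$, so the answer to Question 1.1 is positive. Three upper bounds on $r(P)$ explain the scope of (1.4).

- If $R_P(\hat f)\le\rho$ with probability at least $e^{-y}$, then $r(P)\le\rho+\Gamma y$.
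- By Jensen's inequality, $r(P)\le\mathbb ER_P(\hat f)$.
- If $\hat f_1,\dots,\hat f_M$ are the outputs of $\hat f$ on $M$ independent samples, then $r(P)\le\mathbb E\min_jR_P(\hat f_j)+\Gamma\log M$.

The last bound says that, with $2n$ observations, one can aggregate at the rate $(\log M)/n$ a dictionary whose construction would take $Mn$ observations.

We turn to minimax rates. Fix any class $F\subset\mathcal C$ and write $\mathcal E_P(f)=R_P(f)-\inf_FR_P$. Taking infima over procedures that use $n$ observations, set
$$
\psi_n=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E_P(\hat f),\qquad
\psi_n(\alpha)=\inf_{\hat f}\,\inf\Big\{\rho:\ \inf_{P\in\mathcal P}\mathbb P[\mathcal E_P(\hat f)\le\rho]\ge\alpha\Big\}.
$$

**Corollary 1.3.** *Under the assumptions of Theorem A, for every $x>0$,*
$$
\psi_N\le\psi_n(e^{-x})+\Gamma(x+1)\qquad\text{and}\qquad\psi_N(1-e^{-x})\le\psi_n+\Gamma(x+1).
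$$
*Suppose also that $n\psi_n\to\infty$, and that $\psi_{n'}/\psi_n\to1$ whenever $n\to\infty$ and $n'/n\to1$. If $1\le x_n=o(n\psi_n)$, then*
$$
\psi_n(\alpha)=(1+o(1))\,\psi_n\qquad\text{uniformly for } e^{-x_n}\le\alpha\le1-e^{-x_n}.
$$

The first inequality is the strong converse. It turns every minimax lower bound in expectation, however it was proved, into one that holds with probability $1-e^{-x}$. The value of $\psi_n$ need not be known.

The next result shows that the order of $\Gamma$ is optimal, even for a well-specified dictionary.

**Theorem B.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $L\ge1$ and $\sqrt{Ln}\le N-n\le c_1n$. There are an $L$-bounded family $\mathcal P$ of laws of $(X,Y)$, with $Y\in\{-1,1\}$, and a finite dictionary $F$ consisting of their regression functions, such that for the quadratic loss:*

1. *some procedure using $n$ observations satisfies $\mathcal E_P(\hat f)=0$ with probability at least $2/5$, for every $P\in\mathcal P$;*
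2. *for every procedure using $N$ observations, there is $P\in\mathcal P$ under which, with probability at least $2/5$,*
$$
\mathcal E_P(\tilde f)\ge c_2\frac{Ln}{(N-n)^2}.
$$

Indeed, if (1.3) held in this example with $\Gamma'$ in place of $\Gamma$, then $\frac4{25}\exp\big(c_2Ln/((N-n)^2\Gamma')\big)\le2$, and so $\Gamma'\gtrsim\Gamma$. Taking $L\sim n$ shows that the assumption on $\mathcal P$ cannot simply be omitted.

Our last result concerns Gaussian regression with fixed design, where both the loss and the likelihood ratios are unbounded. An *observation of precision $n>0$* is $y=f^*+n^{-1/2}\xi$, where $f^*\in\mathbb R^d$ is unknown and $\xi$ is a standard Gaussian vector. Here the sharp constant can be identified.

**Theorem C.** *Let $0<n<N$ and $\lambda,\lambda'>0$. The following are equivalent.*

1. $\lambda+\lambda'\le\frac12(\sqrt N-\sqrt n)^2$.
2. *For every $d$ and every bounded procedure $\hat f$ based on an observation of precision $n$, there is a procedure $\tilde f$ based on an observation of precision $N$ such that, for every $f^*\in\mathbb R^d$,*
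$$
\frac1{\lambda'}\log\mathbb E\exp\big(\lambda'\|\tilde f-f^*\|^2\big)\le-\frac1\lambda\log\mathbb E\exp\big(-\lambda\|\hat f-f^*\|^2\big). \tag{1.5}
$$

There is no remainder term in (1.5). The procedure $\tilde f$ is an explicit average of exponential weights, with a prior obtained by applying $\hat f$ to perturbed data.

Section 2 discusses these results and Section 3 collects some tools. The three theorems are then proved in turn. We write $u\lesssim v$ when $u\le cv$ for an absolute constant $c$, and $u\sim v$ when also $v\lesssim u$.

## 2. Comments

Earlier conversions to high probability require more of the initial procedure. Those of [10, 23] rest on pathwise regret bounds for modified losses. The method of independent repetitions [9] multiplies the sample size, and it cannot start from a bound in expectation when the excess risk may be negative (see [17]). In Theorem A the procedure is arbitrary, the comparison holds for each $P$ with leading constant one, and $N/n$ may tend to one.

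Strong converses originate in channel coding [24], where general methods are based on concentration [1] and on reverse hypercontractivity [15]. Lower bounds on minimax quantiles appear in [7, 16, 22]. These works control an error probability through a testing problem or an information quantity, so their sharpness must be checked in each problem. Corollary 1.3 compares the quantile directly with the minimax risk. We know of no earlier result of this kind for general classes.

Priors that depend on $P$, including the sampling distribution of a procedure, are central to Catoni's localization [4]; see also [18]. There they serve to analyse a given estimator. Here such a prior defines the benchmark that a new estimator has to attain.

Exp-concavity can be dropped at the usual price of a square root. The following statement covers, for example, stochastic convex optimization and randomized classification.

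**Corollary 2.1.** *Let $Q$ take values in $[0,1]$ and be convex in $f$. Let $\mathcal P$ be $L$-bounded, let $\Gamma$ be as in Theorem A with $b=1$, and fix $x,y>0$. For every $\hat f$ using $n$ observations there is $\tilde f$ using $N$ observations such that, for all $P\in\mathcal P$ and $\rho\ge0$,*
$$
\mathbb P[R_P(\hat f)\le\rho]\ge e^{-y}\quad\Longrightarrow\quad\mathbb P\Big[R_P(\tilde f)\le\rho+\sqrt{8\Gamma(x+y)}\Big]\ge1-2e^{-x}.
$$

Theorem A is an existence result: it uses a minimax theorem, and we make no claim about computation. The main step, Proposition 4.2, shows that the Bayes risk is stable in both directions when the law of the sample is perturbed in relative entropy. The perturbation may depend on $P$ and may destroy independence.

Several ideas are borrowed. Replacing observations one at a time is modelled on the tensorization of the "less noisy" order of Körner and Marton [12]. Inequality (3.4) below is the central condition of [6]. The proof of Theorem B adapts the normal approximation for channel codes (see [20]). The construction for Theorem C combines Gaussian sample splitting [19], Borell's inequality [3], and a continuous-time form of Wintenberger's second-order weights [23].

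## 3. Preliminary results on entropy and Bayes procedures

Write $\mathrm{KL}$ for relative entropy. For a bounded function $\varphi$, the Gibbs variational formula states that
$$
\log\mathbb E_\mu e^{\varphi}=\max_{\mu'}\big\{\mathbb E_{\mu'}\varphi-\mathrm{KL}(\mu'\|\mu)\big\}, \tag{3.1}
$$
and the maximum is attained when $d\mu'\propto e^\varphi d\mu$.

Suppose that two probability measures, with densities $p_1$ and $p_2$, have relative entropy at most $k$ in one of the two orders. Then $\int(\sqrt{p_1}-\sqrt{p_2})^2\le k$. Writing $s=\sqrt{p_1}-\sqrt{p_2}$, we have $p_1-p_2=2s\sqrt{p_1}-s^2$ and $p_1\le2p_2+2s^2$. Hence
$$
\mathbb E_1\varphi-\mathbb E_2\varphi\le2\sqrt{k\,\mathbb E_1\varphi^2}+k\|\varphi\|_\infty, \tag{3.2}
$$
$$
\mathbb E_1\varphi^2\le2\,\mathbb E_2\varphi^2+2k\|\varphi\|_\infty^2. \tag{3.3}
$$

We use the following two classical results.

**Theorem 3.1 ([8]).** *Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be a convex set. If $\Psi:\mathcal U\times\mathcal M\to\mathbb R$ is convex and lower semicontinuous in its first variable and concave in its second, then $\min_{\mathcal U}\sup_{\mathcal M}\Psi=\sup_{\mathcal M}\min_{\mathcal U}\Psi$.*

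**Theorem 3.2 ([3]).** *Let $\xi,\xi'$ be independent standard Gaussian vectors, let $\varphi$ be positive and bounded, and set $T_\varrho\varphi(z)=\mathbb E\varphi(\varrho z+\sqrt{1-\varrho^2}\,\xi')$. If $q<0<p<1$ and $\varrho^2\le(1-p)/(1-q)$, then*
$$
\mathbb E\big(T_\varrho\varphi(\xi)\big)^q\le\big(\mathbb E\varphi(\xi)^p\big)^{q/p}.
$$

Next we put Theorem A in a convenient form. By scaling, we may take $b=1$. Append to each observation an independent uniform variable which the loss ignores. The family remains $L$-bounded, and $\hat f$ becomes a function of the sample alone.

Fix $\nu\in\mathcal P$, and let $\mathcal K$ be the closure in $L_2(\nu)$ of
$$
\mathcal K_0=\{u:\ e^{-1}\le u\le e^{-Q(\cdot,f)}\text{ for some }f\in\mathcal C\}.
$$
By (1.1), $\mathcal K$ is convex, and therefore weakly compact. For $u\in\mathcal K$, put $R_P(u)=-\int\log u\,dP\in[0,1]$. This function of $u$ is convex and $e^{L+1}$-Lipschitz.

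A procedure with values in $\mathcal C$ defines one with values in $\mathcal K$ that has the same risk. Conversely, a procedure with values in $\mathcal K$ can be rounded to a countable dense subset of $\mathcal K_0$. For any $\delta>0$, this produces a procedure with values in $\mathcal C$ whose risk is larger by at most $\delta$, for all samples and all $P$. *It therefore suffices to prove Theorem A for procedures with values in $\mathcal K$, with $e^{1/100}$ in place of $2$.*

Let $\bar P$ be a mixture of finitely many given elements of $\mathcal P$. Then $R_{\bar P}$ is strongly convex on $\mathcal K$, uniformly in the weights of the mixture. Its unique minimizer $u_{\bar P}$ depends continuously on these weights, so it has a jointly measurable version with values in $[e^{-1},1]$. Differentiating $R_{\bar P}$ along the segment from $u_{\bar P}$ to $u$ gives
$$
\int\frac{u}{u_{\bar P}}\,d\bar P\le1\qquad\text{for every }u\in\mathcal K. \tag{3.4}
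$$

Finally, let $\theta$ be a random element of $\mathcal P$ with finitely many values, and let $\mathcal F$ be a $\sigma$-algebra. Among $\mathcal F$-measurable $u$, the quantity $\mathbb ER_\theta(u)$ is minimized by $u_{\bar P}$ with $\bar P=\mathbb E[\theta\mid\mathcal F]$. We call it the *Bayes action* given $\mathcal F$, and we call the minimum the *Bayes risk*.

## 4. Proof of Theorem A

Let $\theta$ be a random element of $\mathcal P$ with finitely many values. Given $\theta$, let $S=(Z_1,\dots,Z_s)$ have an arbitrary law $\mu_\theta$ for which
$$
K=\mathbb E\,\mathrm{KL}(\mu_\theta\|\theta^{\otimes s})<\infty .
$$
We think of $S$ as a perturbed sample. By the chain rule, $K=\sum_{t\le s}k_t$, where $k_t$ is the expected relative entropy, with respect to $\theta$, of the law of $Z_t$ given $(\theta,Z_1,\dots,Z_{t-1})$.

Given $\theta$, let $U_0,U_1,\dots$ be i.i.d. with law $\theta$ and independent of $S$. Define
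$$
m(t,j)=\text{the Bayes risk given }(Z_1,\dots,Z_t,U_1,\dots,U_j).
$$
This number lies in $[0,1]$ and is nonincreasing in both $t$ and $j$. Note that $m(0,j)$ depends only on the law of $\theta$.

The first lemma compares the value of one perturbed observation with that of one unperturbed observation. The essential point is that its error term does not depend on the number of summands.

**Lemma 4.1.** *Let $1\le t\le s$, $0\le i_0<i_1$ and $0<\varepsilon\le1/4$. Set*
$$
J=\sum_{j=i_0}^{i_1-1}\big(m(t-1,j)-m(t-1,j+1)\big),\qquad J'=\sum_{j=i_0}^{i_1-1}\big(m(t-1,j)-m(t,j)\big).
$$
*Then*
$$
J'\ge(1-\varepsilon)J-150Lk_t/\varepsilon\qquad\text{and}\qquad J\ge(1-\varepsilon)J'-150Lk_t/\varepsilon.
$$

*Proof.* Write $k=k_t$, and consider the vector $(\theta,Z_1,\dots,Z_{t-1},U_1,\dots,U_{i_1},V)$. Let $\mathbb P_0$ be its law when $V=U_0$, and let $\mathbb P_*$ be its law when $V=Z_t$. These laws differ only in the conditional distribution of $V$, and $\mathrm{KL}(\mathbb P_*\|\mathbb P_0)=k$.

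Set $\mathcal F_i=\sigma(Z_1,\dots,Z_{t-1},U_1,\dots,U_i)$. Adding $V$ to $\mathcal F_j$ lowers the Bayes risk. The total decrease over $i_0\le j<i_1$ is $J$ under $\mathbb P_0$ and $J'$ under $\mathbb P_*$. Let $(\mathbb P_1,\mathbb P_2)$ be these two laws in either order, and let $J_1,J_2$ be the corresponding decreases. We must bound $J_2$ from below.

For $i_0<i\le i_1$, let $u_i$ be the Bayes action given $\mathcal F_{i-1}$. Let $u_i^v$ be the Bayes action under $\mathbb P_1$ given $\mathcal F_{i-1}$ and $V=v$, in a measurable version defined for all $v$. Put
$$
D_i(v)=\sum_{l=i_0+1}^{i}\log\frac{u_l^v(U_l)}{u_l(U_l)} .
$$
The summands lie in $[-1,1]$, and $\mathbb E_1D_{i_1}(V)=J_1$. Applying (3.4) to each of the two Bayes actions gives two facts.

- (a) For every fixed $v$, $\exp(D_i(v))$ is a supermartingale with respect to $(\mathcal F_i)$.
- (b) Under $\mathbb P_1$, $\exp(-D_i(V))$ is a supermartingale with respect to $(\mathcal F_i\vee\sigma(V))$. In particular, $D_i(V)$ is a submartingale.

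For $3\le h\le\infty$, let $\tau_h(v)$ be the first $i$ for which $|D_i(v)|\ge h$, or $i_1$ if there is none. Write $T_h=D_{\tau_h(V)}(V)$ and $A_h=\{|T_h|\ge h\}$.

Let $h$ be finite. Then $|T_h|\le h+1$, and (b) gives $\mathbb E_1e^{-T_h}\le1$ and $\mathbb E_1T_h\le J_1$. Since $z^2/(2+|z|)\le e^{-z}-1+z$ for all real $z$, we obtain
$$
\mathbb E_1T_h^2\le(h+3)J_1\le2hJ_1,\qquad\text{and so}\qquad\mathbb P_1(A_h)\le2J_1/h. \tag{4.1}
$$

If $h\le h'\le\infty$, then $W=T_{h'}-T_h$ vanishes outside $A_h$, and
$$
\mathbb E_1\mathbf 1_{A_h}e^{-W}\le\mathbb P_1(A_h),\qquad\mathbb E_0\mathbf 1_{A_h}e^{W}\le e^L\,\mathbb P_0(A_h). \tag{4.2}
$$
The first inequality is optional stopping in (b). For the second, let $p_\theta=d\theta/d\nu$, and write $A_h(v)$ and $W(v)$ for the same objects with $v$ in place of $V$. Optional stopping in (a) and $L$-boundedness give, for $\nu$-almost every $v$,
$$
\mathbb E\big[p_\theta(v)\mathbf 1_{A_h(v)}e^{W(v)}\big]\le\max_\theta p_\theta(v)\;\mathbb P(A_h(v))\le e^L\,\mathbb E\big[p_\theta(v)\mathbf 1_{A_h(v)}\big].
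$$
Integrating with respect to $\nu$ proves (4.2).

From now on, let $h=4L/\varepsilon$ and $T=T_h$.

*The mean of $T$.* Take $W=T_\infty-T$. By (4.2), $\mathbb E_0\exp((W-L)\mathbf 1_{A_h})\le1$. In both cases $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le k$, so (3.1) gives $\mathbb E_1W\le L\,\mathbb P_1(A_h)+k$. By (4.1),
$$
\mathbb E_1T\ge(1-\varepsilon/2)J_1-k. \tag{4.3}
$$

*The second moment of $T$.* Now take $W=T-T_{3L}$ and $A=A_{3L}$, so that $|W|\le2h$. By (4.1), $\mathbb E_1T_{3L}^2\le6LJ_1$ and $\mathbb P_1(A)\le J_1/L$. As $z^2\le e^z$ for $z\ge0$, we have
$$
W_-^2\le\mathbf 1_Ae^{-W}\qquad\text{and}\qquad W_+^2\le\mathbf 1_A\big(2L^2+2e^{W-L}\big).
$$
Hence, by (4.2) and (3.3),
$$
\mathbb E_1W_-^2\le J_1/L,\qquad \mathbb E_0W_+^2\le4L^2\,\mathbb P_0(A)\le8LJ_1+8L^2k .
$$
A second use of (3.3) gives $\mathbb E_1W_+^2\le16LJ_1+9h^2k$. Therefore
$$
\mathbb E_1T^2\le2\,\mathbb E_1T_{3L}^2+2\,\mathbb E_1W^2\le46LJ_1+18h^2k. \tag{4.4}
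$$

*Change of measure.* By (3.2) and (4.4),
$$
\mathbb E_1T-\mathbb E_2T\le14\sqrt{LJ_1k}+11hk\le\frac\varepsilon2J_1+\frac{142Lk}{\varepsilon}.
$$
Together with (4.3), this gives $\mathbb E_2T\ge(1-\varepsilon)J_1-150Lk/\varepsilon$.

Finally, consider the action that equals $u_i^V$ if $i\le\tau_h(V)$ and $u_i$ otherwise. It is measurable with respect to $\mathcal F_{i-1}\vee\sigma(V)$. Under $\mathbb P_2$, the sum over $i$ of its expected risks is smaller than that of the $u_i$ by exactly $\mathbb E_2T$. The Bayes actions for $\mathbb P_2$ do at least as well, so $J_2\ge\mathbb E_2T$. ∎

We now iterate the lemma in both directions.

**Proposition 4.2.** *Let $n,w\ge1$ and $N\ge n+4w$ be integers, and let $\Gamma\ge400LN/w^2$.*

1. *If $s=N$, then $m(N,0)\le m(0,n+2w)+\Gamma K+3/w$.*
2. *If $s=n$, then $m(0,n+2w)\le m(n,0)+\Gamma K+3/w$.*

*Proof.* Set $\varepsilon=w/(2N)\le1/8$ and $\eta_t=150Lk_t/\varepsilon$, so that $(1-\varepsilon)^{-1}\sum_t\eta_t\le w\Gamma K$. Let
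$$
G(t,j)=\sum_{i=j}^{j+w-1}m(t,i)\in[0,w].
$$
If $B$ is a binomial variable with at most $N$ trials and success probability $\varepsilon$, Chernoff's inequality gives
$$
\mathbb P[B>w]\le e^{-w/6}\le3/w. \tag{4.5}
$$

For the first claim, define $m(t,j)=m(N,0)$ when $j<0$. We assert that, for all $j\in\mathbb Z$ and $1\le t\le N$,
$$
G(t-1,j)-G(t,j)\ge(1-\varepsilon)\big(G(t-1,j)-G(t-1,j+1)\big)-\eta_t. \tag{4.6}
$$
There are three cases.

- If $j\ge0$, this is Lemma 4.1.
- If $-w<j<0$, apply the lemma with $i_0=0$ and $i_1=j+w$. The left side of (4.6) equals $J'$. The difference on the right equals $m(N,0)-m(t-1,j+w)$, which is at most $J$ because $m(N,0)\le m(t-1,0)$.
- If $j\le-w$, the left side is zero and the right side is nonpositive.

Thus $G(t,j)\le\varepsilon G(t-1,j)+(1-\varepsilon)G(t-1,j+1)+\eta_t$. Iterating from $(N,-w)$, we find
$$
w\,m(N,0)=G(N,-w)\le\mathbb E\,G(0,N-B-w)+w\Gamma K,
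$$
where $B$ is binomial with parameters $N$ and $\varepsilon$. When $B\le w$, we have $G(0,N-B-w)\le w\,m(0,n+2w)$. The first claim follows from (4.5).

For the second claim, set $m(t,\cdot)=m(n,\cdot)$ and $\eta_t=0$ for $t>n$. For all $t\ge1$ and $j\ge0$,
$$
G(t-1,j+1)\le\varepsilon G(t-1,j)+(1-\varepsilon)G(t,j)+\eta_t .
$$
For $t\le n$ this is the second inequality of Lemma 4.1, and for $t>n$ it follows from monotonicity in $j$.

Iterate this inequality $n+w$ times, starting from $(0,n+w)$. The iteration follows a random walk whose second coordinate decreases by one at every step, and whose first coordinate increases by one with probability $1-\varepsilon$. The expected number of steps that incur a given $\eta_t$ is at most $(1-\varepsilon)^{-1}$. Therefore
$$
w\,m(0,n+2w)\le G(0,n+w)\le\mathbb E\,G(n+w-B,0)+w\Gamma K,
$$
where $B$ is binomial with parameters $n+w$ and $\varepsilon$. When $B\le w$, we have $G(n+w-B,0)\le w\,m(n,0)$. Another use of (4.5) completes the proof. ∎

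*Proof of Theorem A.* We use the reduction of Section 3 and take $c_0=25600$. If $N-n\le3$, then $\Gamma\ge100$, and every $\tilde f$ satisfies the required inequality. Otherwise, let $w=\lfloor(N-n)/4\rfloor\ge(N-n)/8$. Then $\Gamma\ge400LN/w^2$ and $6/w\le\Gamma/100$.

Let $\theta$ have any finitely supported law on $\mathcal P$. Given $\theta=P$, let the perturbed sample of length $n$ have a density proportional to $\exp(-R_P(\hat f)/\Gamma)$ with respect to $P^{\otimes n}$. By (3.1),
$$
\mathbb E\,r(\theta)=\mathbb ER_\theta(\hat f(S))+\Gamma K\ge m(n,0)+\Gamma K .
$$
The second part of Proposition 4.2 gives
$$
m(0,n+2w)\le\mathbb E\,r(\theta)+3/w. \tag{4.7}
$$
Both sides of (4.7) depend only on the law of $\theta$.

Let $\mathcal M$ be the set of joint laws $\mu$ of $(\theta,S)$ for which $\theta$ has finitely many values, $S$ has length $N$, and $K=K(\mu)$ is finite. The number $K(\mu)$ is the relative entropy of $\mu$ with respect to the joint law of $\theta$ and an unperturbed sample. The latter law is an affine function of $\mu$. By the joint convexity of relative entropy, $\mathcal M$ is convex and $K$ is convex on it.

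Let $\mathcal U$ be the set of measurable maps from $\mathcal Z^N$ to $\mathcal K$. It is a closed, bounded, convex subset of $L_2(\nu^{\otimes(N+1)})$, so it is weakly compact. Define
$$
\Psi(u,\mu)=\mathbb E_\mu\big[R_\theta(u(S))-r(\theta)\big]-\Gamma K(\mu).
$$
This function is concave in $\mu$ and convex in $u$. It is norm continuous in $u$ by bounded convergence, because the law of $S$ is absolutely continuous with respect to $\nu^{\otimes N}$. Hence it is weakly lower semicontinuous in $u$.

By the first part of Proposition 4.2 and by (4.7), every $\mu\in\mathcal M$ satisfies
$$
\min_{u\in\mathcal U}\Psi(u,\mu)=m(N,0)-\mathbb E\,r(\theta)-\Gamma K(\mu)\le6/w\le\Gamma/100 .
$$
Theorem 3.1 now provides a single $\tilde u\in\mathcal U$ with $\Psi(\tilde u,\mu)\le\Gamma/100$ for all $\mu\in\mathcal M$. Take $\theta$ equal to a fixed $P$, and maximize over the law of $S$. By (3.1),
$$
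\Gamma\log\mathbb E_P\exp\big(R_P(\tilde u)/\Gamma\big)\le r(P)+\Gamma/100,
$$
which is the required inequality. ∎

*Proof of Corollary 1.3.* The two inequalities follow from (1.4) and the first two bounds on $r(P)$ stated after it. For the last claim, let $g=\lceil n(x_n/(n\psi_n))^{1/4}\rceil$, so that $g=o(n)$. For each of the pairs $(n,n+g)$ and $(n-g,n)$, we have $\Gamma(x_n+1)=o(\psi_n)$. Since $\psi_n(\alpha)$ is nondecreasing in $\alpha$,
$$
\psi_{n+g}-o(\psi_n)\le\psi_n(e^{-x_n})\le\psi_n(\alpha)\le\psi_n(1-e^{-x_n})\le\psi_{n-g}+o(\psi_n).\qquad∎
$$

*Proof of Corollary 2.1.* Set $\delta=\sqrt{8\Gamma(x+y)}$. We may assume that $\delta\le1$, since otherwise the claim is trivial. On $[0,1]$, the function $\phi(q)=\frac\delta4(q+\delta q^2/2)$ is increasing and satisfies $\phi''\ge(\phi')^2$. Thus $e^{-\phi}$ is concave and decreasing, and $\phi\circ Q$ satisfies (1.1) with $b=1$.

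The risk for this loss lies between $\frac\delta4R_P$ and $\frac\delta4(R_P+\delta/2)$. By (1.4), with probability at least $1-2e^{-x}$,
$$
R_P(\tilde f)\le\rho+\frac\delta2+\frac{4\Gamma(x+y)}{\delta}=\rho+\delta.\qquad∎
$$

## 5. Proof of Theorem B

Write $g=N-n$, and set
$$
\gamma^2=10^{-4}\,\frac{Ln}{g^2}\le10^{-4},\qquad p=\frac{\gamma^2}{L},\qquad q=pe^{-L/2}.
$$
Let $X=(\varepsilon_j,\delta_j)_{j\le M}$, where $M$ will be chosen below. Under a reference measure $\nu$, let $Y$ and the $\varepsilon_j$ be uniform signs, and let the $\delta_j$ be Bernoulli variables with mean $q$, all independent. Let $P_j$ have the density
$$
\Lambda_j=(1+\gamma Y\varepsilon_j)\Big(\frac pq\Big)^{\delta_j}\Big(\frac{1-p}{1-q}\Big)^{1-\delta_j}
$$
with respect to $\nu$.

All the $\Lambda_j$ have the same range. The ratio of its largest and smallest elements is at most $\frac{1+\gamma}{(1-\gamma)(1-p)}e^{L/2}\le e^L$. Hence $\mathcal P=\{P_1,\dots,P_M\}$ is $L$-bounded. The regression function of $P_j$ is $f_j(X)=\gamma\varepsilon_j$, and we take $F=\{f_1,\dots,f_M\}$.

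Under $P_j$, the variables $Y\varepsilon_j$ and $\delta_j$ are independent, with means $\gamma$ and $p$. The mean $I$ and the variance $v$ of $\log\Lambda_j$ under $P_j$ do not depend on $j$ or $M$, and
$$
0\le I\le\gamma^2+\frac{pL}2\le2\gamma^2,\qquad v\ge p(1-p)\frac{L^2}4\ge\frac{\gamma^2L}5,\qquad|\log\Lambda_j-I|\le L .
$$
Consequently, if $c_1$ is small enough,
$$
\frac{gI}{\sqrt{nv}}\le0.045,\qquad\frac{L}{\sqrt{nv}}\le100\sqrt5\,\frac gn\le0.005 .
$$
Put $\Sigma_k^j=\sum_{i\le k}\log\Lambda_j(Z_i)$. The Berry–Esseen theorem, whose constant is smaller than $1$, shows that for $k\ge n$ and $|t|\le gI+6$,
$$
\Big|\mathbb P_j\big[\Sigma_k^j>kI+t\big]-\frac12\Big|\le\frac{L+0.4|t|}{\sqrt{nv}}\le0.05. \tag{5.1}
$$
Choose $M=\lceil e^{nI}\rceil$, so that $nI\le\log M\le nI+1$.

For the first claim, let $\hat f=f_{\hat\jmath}$, where $\hat\jmath$ maximizes $\Sigma_n^j$. If $l\ne j$, then $\mathbb E_j\Lambda_l=\mathbb E_\nu\Lambda_j\Lambda_l=1$. By Markov's inequality and a union bound,
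$$
\mathbb P_j\Big[\max_{l\ne j}\Sigma_n^l\ge\log M+5\Big]\le e^{-5}.
$$
By (5.1), $\Sigma_n^j>\log M+5$ with probability at least $0.45$. Hence $\hat\jmath=j$ with probability at least $2/5$.

For the second claim, observe that the law of $X$ under $P_j$ is at least half of its law under $\nu$. Thus $\mathcal E_{P_j}(f)<\gamma^2/4$ implies $\|f-f_j\|_{L_2(\nu)}<\gamma/\sqrt2$. The functions $f_j$ are at mutual distance $\sqrt2\gamma$ in $L_2(\nu)$, so the events $B_j=\{\mathcal E_{P_j}(\tilde f)<\gamma^2/4\}$ are disjoint.

One of these events has probability at most $1/M$ when the sample is drawn from $\nu$. For that $j$, a change of measure and (5.1) give
$$
\mathbb P_j(B_j)\le\mathbb P_j\big[\Sigma_N^j>\log M-5\big]+e^{-5}\le\frac35 .
$$
This proves the theorem with $c_2=10^{-4}/4$. ∎

## 6. Proof of Theorem C

We first establish a version of (1.2) with exact constants.

**Lemma 6.1.** *Let $\beta,\lambda'>0$ and $\tau=2(\beta+\lambda')$, and let $\pi$ be a probability measure on $\mathbb R^d$ with bounded support. Suppose that one observes $Y_t=tf^*+B_t$ for $t\le\tau$, where $B$ is a standard Brownian motion. There is a procedure $\tilde f$, depending measurably on $\pi$, such that for every $f^*$,*
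$$
\mathbb E\exp\big(\lambda'\|\tilde f-f^*\|^2\big)\le\Big(\int e^{-\beta\|f-f^*\|^2}d\pi(f)\Big)^{-\lambda'/\beta}.
$$

*Proof.* Set $\kappa=2\beta/\tau\in(0,1)$. Let $H(t,z)$ be the mean of the probability measure proportional to $\exp(\langle z,f\rangle-\kappa^2t\|f\|^2/2)\,d\pi(f)$. This function is bounded and continuous, and it is Lipschitz in $z$. Hence the equation
$$
z_t=\kappa Y_t-\kappa(1-\kappa)\int_0^tH(s,z_s)\,ds
$$
has a unique solution for every continuous path $Y$. By Picard iteration, the solution is adapted and depends measurably on $\pi$. Define
$$
h_t=H(t,z_t),\qquad\tilde f=\frac1\tau\int_0^\tau h_t\,dt .
$$

Consider the weights
$$
W_t(f)=\exp\Big(\kappa\int_0^t\langle f-h_s,\,dY_s-h_s\,ds\rangle-\frac{\kappa^2}2\int_0^t\|f-h_s\|^2ds\Big).
$$
As a function of $f$, $W_t(f)$ is proportional to $\exp(\langle z_t,f\rangle-\kappa^2t\|f\|^2/2)$. Therefore $\int(f-h_t)W_t(f)\,d\pi(f)=0$. Itô's formula gives $dW_t(f)=\kappa W_t(f)\langle f-h_t,dY_t-h_t\,dt\rangle$, so $\int W_\tau\,d\pi=1$ by the stochastic Fubini theorem.

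Let $\rho$ be the probability measure proportional to $e^{-\beta\|f-f^*\|^2}d\pi(f)$. By (3.1),
$$
\int\log W_\tau\,d\rho\le\mathrm{KL}(\rho\|\pi). \tag{6.1}
$$
Write $e_t=h_t-f^*$, $\bar e=\int(f-f^*)\,d\rho$ and $\sigma^2=\int\|f-f^*\|^2d\rho$. Expanding the squares, the left side of (6.1) equals
$$
\kappa\int_0^\tau\langle\bar e-e_t,dB_t\rangle+\int_0^\tau\Big(\frac\kappa2\big(\|e_t\|^2-\sigma^2\big)+\frac{\kappa(1-\kappa)}2\big(\|e_t-\bar e\|^2+\sigma^2-\|\bar e\|^2\big)\Big)dt .
$$
We have $\sigma^2\ge\|\bar e\|^2$ and $\|\tilde f-f^*\|^2\le\tau^{-1}\int_0^\tau\|e_t\|^2dt$. Multiplying (6.1) by $(1-\kappa)/\kappa=\lambda'/\beta$ therefore gives
$$
\lambda'\Big(\|\tilde f-f^*\|^2-\sigma^2-\frac{\mathrm{KL}(\rho\|\pi)}\beta\Big)\le(1-\kappa)\int_0^\tau\langle e_t-\bar e,dB_t\rangle-\frac{(1-\kappa)^2}2\int_0^\tau\|e_t-\bar e\|^2dt .
$$
The exponential of the right side has mean one. Finally, (3.1) shows that $\beta\sigma^2+\mathrm{KL}(\rho\|\pi)=-\log\int e^{-\beta\|f-f^*\|^2}d\pi$. ∎

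*Proof of Theorem C.* Write $\Delta=\sqrt N-\sqrt n$.

*The first statement implies the second.* The left side of (1.5) is nondecreasing in $\lambda'$, so we may assume that $\lambda+\lambda'=\Delta^2/2$. Set
$$
a=\sqrt{nN},\qquad\tau=N-a,\qquad\beta=\lambda+\frac{\sqrt n\,\Delta}2 .
$$
Then
$$
2(\beta+\lambda')=\sqrt N\,\Delta=\tau\qquad\text{and}\qquad\frac{\beta-\lambda}{\beta+\lambda'}=\frac na. \tag{6.2}
$$

Consider an observation $y_1=f^*+a^{-1/2}\xi$ and an independent path $(Y_t)_{t\le\tau}$ as in Lemma 6.1. The statistic $(ay_1+Y_\tau)/N$ is sufficient for $f^*$, and it is an observation of precision $N$. The pair $(y_1,Y)$ can therefore be generated from such an observation without knowledge of $f^*$.

Let $\pi$ be the conditional law, given $y_1$, of
$$
\hat f\big(y_1+(n^{-1}-a^{-1})^{1/2}\xi'\big),
$$
where $\xi'$ is an independent standard Gaussian vector. Let $\tilde f$ be the procedure of Lemma 6.1 for this $\pi$.

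Put $\varphi(z)=\mathbb E\exp\big(-\beta\|\hat f(f^*+n^{-1/2}z)-f^*\|^2\big)$, where the expectation is over the internal randomness of $\hat f$. With $\varrho=\sqrt{n/a}$, we have
$$
\int e^{-\beta\|f-f^*\|^2}d\pi(f)=T_\varrho\varphi(\xi).
$$
By (6.2), Theorem 3.2 applies with $p=\lambda/\beta$ and $q=-\lambda'/\beta$. Using Lemma 6.1 conditionally on $y_1$, then Theorem 3.2, and then Jensen's inequality, we obtain
$$
\mathbb Ee^{\lambda'\|\tilde f-f^*\|^2}\le\mathbb E\big(T_\varrho\varphi(\xi)\big)^q\le\big(\mathbb E\varphi(\xi)^p\big)^{q/p}\le\Big(\mathbb Ee^{-\lambda\|\hat f-f^*\|^2}\Big)^{-\lambda'/\lambda}.
$$
This is (1.5).

*The second statement implies the first.* We let $d\to\infty$. Let $\Phi$ be the standard normal distribution function, and set
$$
s=\sqrt n+\frac{\lambda\Delta}{\lambda+\lambda'},\qquad z=\sqrt{2\log d},\qquad A=\frac zs .
$$
Let $f_j$ be $A$ times the $j$th coordinate vector, and let $\hat f=f_{\hat\jmath}$, where $\hat\jmath$ is the index of the largest coordinate of $y$.

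The maximum of $d-1$ standard Gaussian variables is at most $z$ with probability tending to one. Hence, when $f^*=f_j$,
$$
\mathbb P[\hat f=f^*]\ge(1-o(1))\,\Phi(A\sqrt n-z)=\exp\Big(-(1+o(1))\frac{A^2(s-\sqrt n)^2}2\Big).
$$
The right side of (1.5) is thus at most $(1+o(1))A^2(s-\sqrt n)^2/(2\lambda)$.

Fix $0<\varepsilon<1$ and any procedure $\tilde f$, and let $E_j=\{\|\tilde f-f_j\|^2<(1-\varepsilon)A^2\}$. On $E_j$, the $j$th coordinate of $\tilde f$ satisfies
$$
2A\tilde f(j)>\|\tilde f\|^2+\varepsilon A^2\ge2\sqrt\varepsilon\,A\|\tilde f\|.
$$
So at most $1/\varepsilon$ of these events occur together. Under $f^*=0$, some $E_j$ therefore has probability at most $1/(\varepsilon d)$, which is less than $1-\Phi(z-1)$ for large $d$. By the Neyman–Pearson lemma, under $f^*=f_j$,
$$
\mathbb P(E_j^c)\ge\Phi(z-1-A\sqrt N)=\exp\Big(-(1+o(1))\frac{A^2(\sqrt N-s)^2}2\Big).
$$
For this $j$, the left side of (1.5) is at least $(1-\varepsilon)A^2-(1+o(1))A^2(\sqrt N-s)^2/(2\lambda')$.

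Divide (1.5) by $A^2$, let $d\to\infty$, and then let $\varepsilon\to0$. This gives
$$
1\le\frac{(s-\sqrt n)^2}{2\lambda}+\frac{(\sqrt N-s)^2}{2\lambda'}=\frac{\Delta^2}{2(\lambda+\lambda')},
$$
which is the first statement. ∎

## References

[1] Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* **34**.

[2] Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems* **20**.

[3] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**.

[4] Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes **56**.

[5] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**.

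[6] van Erven, T., Grünwald, P., Mehta, N., Reid, M. and Williamson, R. (2015). Fast rates in statistical and online learning. *J. Mach. Learn. Res.* **16**.

[7] Esposito, A. R. (2026). Minimax quantile bounds via information measures. arXiv:2608.20857.

[8] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**.

[9] Haussler, D., Kearns, M., Littlestone, N. and Warmuth, M. (1991). Equivalence of models for polynomial learnability. *Inform. and Comput.* **95**.

[10] van der Hoeven, D., Zhivotovskiy, N. and Cesa-Bianchi, N. (2023). High-probability risk bounds via sequential predictors. arXiv:2308.07588.

[11] Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

[12] Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

[13] Lecué, G. and Mendelson, S. (2013). On the optimality of the aggregate with exponential weights for low temperatures. *Bernoulli* **19** 646–675.

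[14] Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* **42**.

[15] Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2**.

[16] Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[17] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

[18] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2023). Local risk bounds for statistical aggregation. arXiv:2306.17151.

[19] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lecture Notes in Math.* **1738**. Springer.

[20] Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**.

[21] Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*. Springer.

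[22] Venkataramanan, R. and Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electron. J. Stat.* **12**.

[23] Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Mach. Learn.* **106**.

[24] Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.* **1**.
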